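# Nonparametric Identification of Demand without Instruments under Non-Smooth Shocks and Heterogeneous Price Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Shimizu propose sparsity of demand shocks as a substitute for instruments, and prove local identification of a parametric model when most product-level shocks are zero. This paper determines which shock distributions can replace instruments. Candidate demand systems are nonparametric. They are smooth and invertible, have a linear index in one characteristic, and obey the symmetry conditions of random utility without income effects. Prices and characteristics may depend on the shocks through any positive smooth conditional density. If the data come from a random-coefficients logit with a nondegenerate price coefficient and suitable moments, then demand is globally identified from the population of markets *if and only if* the shock vector lacks a positive smooth density. It suffices that two products have equal shocks with positive probability, or that product deviations from a normal market shock follow a horseshoe or Laplace law. The key step is that any single nonzero linear combination of the inverse demand equations determines all of them. This step fails when the price coefficient is homogeneous. With exact ties, the conditional density need be neither smooth nor positive, and demand is identified where the ties occur.

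**Keywords:** Demand Estimation, Sparsity, Nonparametric Identification, Price Endogeneity

**JEL Codes:** C14, C35, D12, L00

## 1 Introduction

Pricing decisions and merger analysis require knowing how sales respond to prices when demand conditions are held fixed. Firms see demand shocks that the analyst does not, so this response cannot be read directly from the data. The usual remedy, following Berry, Levinsohn, and Pakes (1995, BLP), is a set of instruments. With $J$ products, the nonparametric theory of Berry and Haile (2014) uses $2J$ exogenous variables.

Lu and Shimizu (2026) suggest restricting the shocks instead. They write $\xi_j=\bar\xi+\eta_j$, leave the market shock $\bar\xi$ free, and assume that most deviations $\eta_j$ are zero. Under a spark condition, which requires fewer than half of the deviations to be active, they show that a parametric random-coefficients logit is locally identified in a single market.

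This leaves open whether sparsity can do the work of instruments without help from functional form. It also leaves open how much sparsity is needed. The horseshoe prior that they use for estimation generates no exact zeros at all.

This paper answers both questions for a population of markets. Candidate demand systems have the index structure of Berry and Haile and the symmetric derivatives implied by random utility without income effects. They need not be logit mixtures. No observed variable is assumed exogenous: the conditional density of prices and characteristics given the shocks is only required to be positive and smooth.

The main result, Theorem 3, is a dichotomy. Suppose true demand is a random-coefficients logit whose price coefficient varies across consumers and whose taste distribution satisfies a moment condition.

- If the shock vector has a positive smooth density, every candidate demand system is consistent with the data.
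- In every other case, the entire demand system is identified, up to the location of the shocks.

Thus a majority of zeros is unnecessary, and so are exact zeros. If two products out of a hundred share a shock in a small fraction of markets, all own- and cross-price elasticities are identified. This includes substitution to the outside good, even though the market shock is endogenous.

The argument has two parts. First, smooth dependence cannot move a non-smooth feature of the shock distribution. Tracking that feature across markets reveals at least one linear combination of the $J$ inverse demand equations (Theorem 1). Second, that one combination determines the others (Theorem 2). Symmetry yields a sequence of linear equations for the derivatives of inverse demand, and heterogeneous price sensitivity gives these equations full rank. Proving the rank statement is the main technical task.

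Section 2 sets out the model. Section 3 gives the identification results, treats exact ties under weaker conditions, and compares the approach with BLP. Section 4 concludes. Proofs are in the appendices.

### 1.1 Related Literature

The closest work is Lu and Shimizu (2026), who originated the use of sparse shocks in place of instruments. Their earlier version (Lu and Shimizu, 2025) also gives nonparametric identification of the taste distribution within the logit family. Here competing models are not confined to that family, and the condition on the shocks is necessary as well as sufficient. The present results require many markets, so they do not contain the single-market theorems.

Nonparametric results for market-level data generally rely on instruments. Borusyak, Chen, Hull, and Lei (2026) dispense with exogenous characteristics and identify price counterfactuals from $J$ price instruments under a faithfulness condition. Their index restriction is weaker than the one used here, and they do not impose symmetry. Dunker, Hoderlein, and Kaido (2023) and Monardo (2026) also use instruments. Other alternatives use cost data (Byrne, Imai, Jain, and Sarafidis, 2022) or covariance restrictions on demand and cost shocks (MacKay and Miller, 2025).

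Several ingredients have precedents. Matzkin (2008) and Berry and Haile (2018) identify simultaneous equations from the shape of the error density when errors are independent of exogenous shifters. Barin-Pacela, Ahuja, Lacoste-Julien, and Vincent (2024) identify quantized latent factors from the fact that density discontinuities survive smooth changes of variables. Allen and Rehbeck (2019) use symmetry of demand derivatives for identification with exogenous covariates. Poisson brackets are a classical tool of mechanics (Arnold, 1989), and the rank condition below is modeled on those of nonlinear control theory (Hermann and Krener, 1977).

## 2 Model

### 2.1 Demand Model

Each market has $J$ inside goods and an outside good. The analyst knows the joint distribution across markets of shares $s$, prices $p$, and a characteristic $x$, each a $J$-vector. Other characteristics are held fixed. Prices lie in a connected open set $\mathcal P\subset\mathbb R^J$, and shares lie in $\Delta=\{s:s_j>0,\ \sum_j s_j<1\}$. Demand is

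$$s=\sigma(\delta,p),\qquad \delta=x+\xi, \tag{1}$$

where $\xi\in\mathbb R^J$ is unobserved. Throughout, "smooth" means infinitely differentiable.

Call $\sigma$ **regular** if it is smooth, $\sigma(\cdot,p)$ is a bijection from $\mathbb R^J$ to $\Delta$, $\partial_\delta\sigma$ is symmetric and positive definite, and $\partial_p\sigma$ is symmetric. The true system and all candidates are assumed regular. Write $D(s,p)$ for inverse demand, so that $\xi=D(s,p)-x$. Price responses are given by $\partial_p\sigma=-(\partial_sD)^{-1}\partial_pD$.

The symmetry conditions come from utility maximization (McFadden, 1981). Suppose

$$u_{ij}=x_j+\xi_j-\alpha_ip_j+\varepsilon_{ij},\qquad u_{i0}=\varepsilon_{i0}, \tag{2}$$

where $(\alpha_i,\varepsilon_i)$ has any joint distribution, common to all markets, under which indifference has probability zero. The resulting shares are regular whenever they are smooth with $\partial_\delta\sigma$ nonsingular (Appendix B).

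The leading example is the **random-coefficients logit**,

$$\sigma_j(\delta,p)=\mathbb E\left[\frac{\exp(\gamma\delta_j+\nu_j-\alpha p_j)}{1+\sum_k\exp(\gamma\delta_k+\nu_k-\alpha p_k)}\right],\qquad\gamma>0. \tag{3}$$

Here $\nu$ collects tastes for the other characteristics. The term will always include the following moment condition: $\mathcal P\subset I^J$ for an open interval $I$, and the variables $\alpha$ and $e^{\nu_j-\alpha q}$, $q\in I$, have finite moments of all orders. The joint distribution of $(\alpha,\nu)$ is otherwise arbitrary. This covers normal coefficients, finitely many consumer types, and a lognormal $\alpha$ with positive prices.

### 2.2 Sparse and Non-Smooth Demand Shocks

**Assumption 1 (Smooth dependence).** *The distribution of $(x,p,\xi)$ on $\mathbb R^J\times\mathcal P\times\mathbb R^J$ is $f(x,p,\xi)\,dx\,dp\,\mu(d\xi)$, where $f$ is positive and smooth and $\mu$ is a locally finite measure.*

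In the main case, $\mu$ is the distribution of $\xi$ and $f$ is the conditional density of $(x,p)$. Neither is known. The assumption gives $x$ full support, but imposes no independence or orthogonality.

Call the shocks **smooth** if $\mu$ has a positive smooth density on $\mathbb R^J$, and **non-smooth** otherwise. Non-smooth shocks include the following cases.

1. *Ties.* For some $j\ne k$, $\Pr(\xi_j=\xi_k)>0$. Under $\xi_j=\bar\xi+\eta_j$, this holds if two deviations sometimes vanish together.
2. *Shrinkage laws.* Here $J\ge2$, $\bar\xi$ is normal, and the $\eta_j$ are independent horseshoe or Laplace variables, independent of $\bar\xi$ (Appendix B). The horseshoe case (Carvalho, Polson, and Scott, 2010) is the prior of Lu and Shimizu at a given global scale.
3. *Bounds.* Some nonzero linear combination of the shocks is bounded on one side.

A regular candidate $\tilde\sigma$ with inverse $\tilde D$ implies shocks $\tilde\xi=\tilde D(s,p)-x$. Call it **admissible** if $(x,p,\tilde\xi)$ satisfies Assumption 1 for some $\tilde f$ and $\tilde\mu$. Demand is **identified** if $\tilde D-D$ is constant for every admissible candidate. The constant only relocates the shocks and affects no counterfactual in $p$ or $x$.

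## 3 Identification and Price Endogeneity

### 3.1 Identification under non-smooth shocks

Consider the directions in which $\mu$ has a smooth score:

$$N(\mu)=\{v\in\mathbb R^J:\ \partial_v\mu=\ell\mu\text{ for some smooth function }\ell\}.$$

The derivative is taken in the sense of distributions, and $N(\mu)$ is a linear subspace. An error in inverse demand shifts the implied shocks by an amount that varies with $(s,p)$. A shift along $N(\mu)$ can be absorbed into $f$. Any other shift cannot.

**Theorem 1 (The identified set).** *Under Assumption 1, a regular system is admissible if and only if $\tilde D-D$ takes its values in a single translate of $N(\mu)$. Moreover, $N(\mu)=\mathbb R^J$ if and only if the shocks are smooth.*

Non-smooth shocks therefore identify $\omega^\top D$, up to a constant, for at least one $\omega\ne0$. For example, a tie between products 1 and 2 in an otherwise smooth distribution reveals $D_1-D_2$. The question is what this one function says about the other $J-1$ equations.

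**Simple logit.** Under logit demand it says too little. Take $D_j=\log(s_j/s_0)+\alpha p_j$, where $s_0$ is the outside share. Suppose that $\eta\equiv0$ and $\bar\xi$ is normal, so that $N(\mu)$ contains $(1,\dots,1)$. Adding $\rho\log((1-s_0)/s_0)$, with $\rho>0$, to each $D_j$ gives a nested logit. It is admissible by Theorem 1, and it divides the response of total sales to a uniform price increase by $1+\rho$. Even complete sparsity leaves the market elasticity unidentified.

**Random coefficients model.** With heterogeneous price sensitivity, the price and share of a third product affect which consumers remain to choose between products 1 and 2. The function $D_1-D_2$ then carries information about that product. To extract it, define the Poisson bracket of two functions of $(s,p)$:

$$\{F,F'\}=\sum_{j}\left(\partial_{s_j}F\,\partial_{p_j}F'-\partial_{p_j}F\,\partial_{s_j}F'\right).$$

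Fix $\omega\neq0$ and put $P=\omega^\top p$ and $Q=\omega^\top D$. The two symmetry conditions imply, for each $k$,

$$\{P,D_k\}=-\partial_{s_k}Q,\qquad\{Q,D_k\}=0. \tag{4}$$

Given $Q$, these are two linear equations for the $2J$ entries of $\nabla D_k$. The Jacobi identity supplies more:

$$\{\{F,F'\},D_k\}=\{\{F,D_k\},F'\}+\{F,\{F',D_k\}\}. \tag{5}$$

Let $\mathcal F$ consist of $P$, $Q$, and all their iterated brackets. By (4) and (5), $\{F,D_k\}$ can be computed from $Q$ for every $F\in\mathcal F$. Say that the **rank condition** holds for $\omega$ at $(s,p)$ if the gradients $\nabla F(s,p)$, $F\in\mathcal F$, span $\mathbb R^{2J}$.

**Theorem 2 (One equation determines the system).** *Fix any $J$ and any $\omega\ne0$.*

*(a) Let $\sigma$ and $\tilde\sigma$ be regular, and let $\sigma$ satisfy the rank condition at $(s,p)$. If all derivatives of $\omega^\top(\tilde D-D)$ of positive order vanish at $(s,p)$, then $\nabla\tilde D(s,p)=\nabla D(s,p)$.*

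*(b) Every random-coefficients logit with $\operatorname{Var}(\alpha)>0$ satisfies the rank condition at almost every $(s,p)$.*

*(c) Let $\sigma^0$ be any regular system and let $\sigma^1$ be as in (b). For all but countably many $\lambda\in[0,1]$, the regular system $(1-\lambda)\sigma^0+\lambda\sigma^1$ satisfies the rank condition almost everywhere.*

Combining the two theorems gives the main result.

**Theorem 3 (Identification without instruments).** *Let Assumption 1 hold, and let true demand be a random-coefficients logit.*

*(a) If $\operatorname{Var}(\alpha)>0$, demand is identified among all regular systems if and only if the shocks are non-smooth.*

*(b) If $\operatorname{Var}(\alpha)=0$, demand is identified if and only if $N(\mu)=\{0\}$.*

*(c) If the shocks are smooth, every regular system is admissible.*

*More generally, under Assumption 1 any regular true system is identified if it satisfies the rank condition almost everywhere for some nonzero $\omega\perp N(\mu)$.*

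**Remark 1.** In part (a) the analyst need not know the form or location of the non-smoothness, or that true demand is a logit mixture. The condition is a property of the observed distribution: the shocks are smooth exactly when $(s,p,x)$ has a positive smooth density on $\Delta\times\mathcal P\times\mathbb R^J$. Theorem 2(c) shows that logit errors are not what drives the result. For a given non-smooth $\mu$, any regular system becomes identified after mixing in an arbitrarily small, suitably chosen fraction of consumers with heterogeneous price coefficients.

### 3.2 Identification under exact ties

Exact sparsity makes Assumption 1 unnecessary. Say that a candidate **produces ties throughout** an open set $O\subset\Delta\times\mathcal P$ if, for each nonempty open $O'\subset O$, there is positive probability that $(s,p)\in O'$ and two coordinates of $\tilde\xi$ are equal.

**Theorem 4 (Ties certify elasticities).** *Let true demand be a random-coefficients logit with $\operatorname{Var}(\alpha)>0$, and let $(x,p)$ have a Lebesgue density conditional on $\xi$. For any regular candidate, $\nabla\tilde D(s,p)=\nabla D(s,p)$ almost surely on the event that two coordinates of $\tilde\xi$ are equal. Consequently, if the candidate produces ties throughout a connected open set $O$, then $\tilde D-D$ is constant on $O$.*

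If the true shocks are tied throughout $O$, imposing that restriction identifies demand on $O$. The support of $(x,p)$ may be small, ties may be rare, and the distribution of the remaining shocks is unrestricted.

The theorem suggests choosing the demand system that produces the most near-ties. Suppose there are $T$ independent, identically distributed markets. In market $t$, one observes $(x_t,p_t)$ and the shares $\hat s_t$ among at least $n_T$ independently sampled consumers. Let $O$ be open with compact closure in $\Delta\times\mathcal P$. Let $\chi$ be continuous, positive on $O$, and zero elsewhere. Let $\mathcal D$ be a set of regular inverse demands that contains $D$ and is compact under uniform convergence on $\overline O$ of functions and their first derivatives. Define

$$\hat D\in\arg\max_{\tilde D\in\mathcal D}\ \frac1T\sum_{t}\chi(\hat s_t,p_t)\left(1-\frac{|(\tilde D_1-\tilde D_2)(\hat s_t,p_t)-(x_{1t}-x_{2t})|}{b_T}\right)_+ . \tag{6}$$

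**Corollary 1 (Consistency).** *Under the conditions of Theorem 4, suppose that $\Pr(\xi_1=\xi_2,\ (s,p)\in O')>0$ for every nonempty open $O'\subset O$, and that $\xi_1-\xi_2$ has no atom other than zero. If $b_T\to0$ and $n_Tb_T^2\to\infty$, then $\sup_O|\nabla\hat D-\nabla D|\to0$ in probability.*

### 3.3 Comparison with BLP and Price Endogeneity

**Instruments versus non-smoothness.** BLP assume that certain observed variables do not shift the mean of the shocks. Assumption 1 lets every observed variable shift that mean, provided that it only reweights the shock distribution smoothly. This is a substantive restriction. It excludes, for example, a pricing rule that jumps when a shock crosses a threshold.

Theorem 2 is also useful with instruments. Suppose the Berry–Haile moment and completeness conditions hold for just one combination $\omega^\top\xi$, as when instruments are valid only after differencing out a market shock. Those conditions identify $\omega^\top D$. The rank condition then identifies all derivatives of $D$ on the interior of the support.

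**Price endogeneity.** Consider the pricing rule $p_j=Z_j^\top\rho+\phi\xi_j+\epsilon_j$ discussed by Lu and Shimizu. Let the vector of terms $Z_j^\top\rho+\epsilon_j$ be nondegenerate normal and independent of $(x,\xi)$, and let $x$ have a positive, jointly smooth density given $\xi$. Then Assumption 1 holds for every $\phi$, and $Z$ need not be observed.

The density condition of Theorem 4 also holds under Bertrand pricing. Suppose the first-order conditions can be solved for marginal cost $c$ as a smooth function of $(x,p)$ given $\xi$. The map $(x,p)\mapsto(x,c)$ sends null sets to null sets. Hence, if $(x,c)$ has a density given $\xi$, so does $(x,p)$. Costs may be unobserved and correlated with $\xi$.

## 4 Conclusion

Sparsity can replace instruments without a parametric demand model. Under smooth dependence, and for random-coefficients logit data with heterogeneous price sensitivity, any departure of the shocks from a positive smooth density identifies the whole demand system. Without such a departure, no regular system is ruled out.

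The results need a characteristic that enters through the index, and they exclude income effects. Recovering all equations from one uses high-order derivatives, so it may be statistically demanding. Convergence rates, estimation without exact ties, and the behavior of the horseshoe posterior are not addressed here.

# Appendix

## A Identification Proofs

Write $y=(s,p)$ and $h=\tilde D-D$, so that $\tilde\xi=\xi+h(y)$.

### A.1 Proof of Theorem 1 (the identified set)

The map $(x,p,\xi)\mapsto(y,\xi)$ is a diffeomorphism that preserves $\xi$. Assumption 1 is therefore equivalent to $(y,\xi)$ having law $g(y,\xi)\,dy\,\mu(d\xi)$ with $g$ positive and smooth. The same applies to a candidate.

Let $\mu_a$ be the translate of $\mu$ by $a$. The law of $(y,\tilde\xi)$ is $g(y,\zeta-h(y))\,dy\,\mu_{h(y)}(d\zeta)$. So the candidate is admissible if and only if

$$\mu_{h(y)}=k(y,\cdot)\,\tilde\mu\quad\text{for all }y, \tag{A.1}$$

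for some locally finite $\tilde\mu$ and some positive, jointly smooth $k$. Equality for almost every $y$ extends to all $y$, because both sides are continuous in $y$ when integrated against a compactly supported smooth function $\psi$.

Suppose (A.1) holds. Integrate against $\psi$ and differentiate in $y_i$. With $v=\partial_{y_i}h(y)$, this gives

$$\int\partial_v\psi\,d\mu_{h(y)}=\int\psi\ \partial_{y_i}\log k(y,\cdot)\,d\mu_{h(y)}.$$

Translating back shows that $v\in N(\mu)$. Since $\Delta\times\mathcal P$ is connected, $h$ takes values in one translate of $N(\mu)$.

Conversely, let $\partial_v\mu=\ell\mu$ with $v\neq0$. Integrating $\ell$ along lines parallel to $v$ gives a smooth $L$ with $\partial_vL=\ell$. Then $\partial_v(e^{-L}\mu)=0$, so $e^{-L}\mu$ is invariant under translation along $v$. Hence

$$\mu_{tv}=e^{L(\cdot-tv)-L(\cdot)}\mu.$$

Applying this successively along a basis of $N(\mu)$ gives $\mu_a=k_0(a,\cdot)\mu$ for $a\in N(\mu)$, with $k_0$ positive and jointly smooth. If $h$ takes values in $c+N(\mu)$, then (A.1) follows with $\tilde\mu=\mu_c$.

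Finally, smooth shocks clearly give $N(\mu)=\mathbb R^J$. Suppose conversely that $\partial_j\mu=\ell_j\mu$ with $\ell_j$ smooth for every $j$. A locally finite measure belongs to some local Sobolev space $H^m_{\rm loc}$, with $m$ possibly negative. The equations put its first derivatives in the same space, so $\mu\in H^{m+1}_{\rm loc}$. By induction $\mu$ has a smooth density. Along any line this density solves a homogeneous linear differential equation. It is not identically zero, so it is everywhere positive. $\square$

### A.2 Proof of Theorem 2(a) (recovering the derivatives)

The matrix $\partial_sD=(\partial_\delta\sigma)^{-1}$ is symmetric. Hence

$$\{P,D_k\}=-\sum_j\omega_j\partial_{s_j}D_k=-\partial_{s_k}Q.$$

Since $\partial_pD=-(\partial_\delta\sigma)^{-1}\partial_p\sigma$, the matrix with entries $\{D_j,D_k\}$ equals

$$(\partial_\delta\sigma)^{-1}\left[\partial_p\sigma-(\partial_p\sigma)^\top\right](\partial_\delta\sigma)^{-1}=0.$$

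This proves (4).

By induction using (5), for each $F\in\mathcal F$ both $\nabla F$ and $\{F,D_k\}$ are polynomials in the positive-order derivatives of $Q$. These polynomials are the same for every regular system. At the given point, $\nabla D_k$ and $\nabla\tilde D_k$ therefore solve the same linear equations, with coefficient vectors $(-\partial_pF,\partial_sF)$. The rank condition makes the solution unique. $\square$

### A.3 Proof of Theorem 2(b) (the rank condition)

Say that a function $K(t,q)$ has *infinite rank* if the functions $K(\cdot,q)$ span an infinite-dimensional space. This is equivalent to the same property for the functions $K(t,\cdot)$.

**Lemma 1.** *Let $E$ be a finite-dimensional space of real functions on a set $\mathcal T$. Let $K_1,\dots,K_n:\mathcal T\times I\to\mathbb R$ have infinite rank and be analytic in the second argument. For almost every $(q_1,\dots,q_n)\in I^n$, the $2n$ functions $K_l(\cdot,q_l)$ and $\partial_qK_l(\cdot,q_l)$ are linearly independent modulo $E$.*

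*Proof.* Take $n=1$. Choose $q',q''$ such that $K_1(\cdot,q')$ and $K_1(\cdot,q'')$ are independent modulo $E$. There are two finite linear combinations of point evaluations, $\Lambda_1$ and $\Lambda_2$, that vanish on $E$ and are dual to this pair. The analytic functions $q\mapsto\Lambda_iK_1(\cdot,q)$ are independent, so their Wronskian has only isolated zeros. The claim holds away from those zeros.

For general $n$, add each chosen pair to $E$ and repeat. The set of successful $(q_1,\dots,q_n)$ is open, since independence is witnessed by a nonzero determinant of point evaluations. Fubini's theorem completes the proof. $\square$

Rescaling $Q$ does not affect the rank condition, so set $\gamma=1$. We may also take $\mathcal P=I^J$. Let $S=\{j:\omega_j\ne0\}$. In Steps 3 and 4, the index $j$ ranges over $S$ and $l$ over its complement $S^c$. A *minor* means the determinant of the gradients of $2J$ elements of $\mathcal F$.

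**Step 1: Analyticity.** The logit probabilities $\pi_k(u)=e^{u_k}/(1+\sum_me^{u_m})$ are holomorphic and bounded on the region $\max_m|\operatorname{Im}u_m|<1$, because there $\operatorname{Re}e^{u_m}\ge\cos(1)|e^{u_m}|$. Each of their derivatives is bounded on a narrower region. Every derivative of $\sigma$ has the form

$$\mathbb E\left[(-\alpha)^n(\partial^\beta\pi)(\delta+\nu-\alpha p)\right].$$

It is therefore analytic in $\delta$, and jointly analytic in $(\delta,p)$ when $\alpha$ is bounded.

A minor evaluated at $(\sigma(\delta,p),p)$ is a polynomial in derivatives of $\sigma$, divided by a power of $\det\partial_\delta\sigma$. It inherits these analyticity properties. So it suffices to find one share vector of full rank for almost every $p$. When $\alpha$ is bounded, one point $(s,p)$ suffices.

**Step 2: Inverse demand at small shares.** Put $z_k=e^{\delta_k}$ and $w_k=e^{\nu_k-\alpha p_k}$. Then

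$$s_k=z_k\Gamma_k(z,p),\qquad\Gamma_k(z,p)=\mathbb E\left[\frac{w_k}{1+z^\top w}\right].$$

For bounded $z\ge0$, each derivative of the integrand is bounded by a polynomial in $|\alpha|$ and $w$. The moment condition makes $\Gamma$ smooth on $[0,\infty)^J\times I^J$, including the boundary. Extend it smoothly across the boundary by Whitney's extension theorem.

Define the analytic functions

$$M_k(q)=\mathbb E\,e^{\nu_k-\alpha q},\qquad\kappa_k=-\log M_k,\qquad G_{km}(q,q')=\frac{\mathbb E\,e^{\nu_k+\nu_m-\alpha(q+q')}}{M_k(q)M_m(q')}.$$

At $z=0$, the Jacobian $\partial s/\partial z$ is $\operatorname{diag}(M_k(p_k))$. The inverse function theorem gives a smooth inverse $z(s,p)$ near each point $(0,p)$, and $z_k$ has the sign of $s_k$. Thus, for small positive shares,

$$D_k=\log s_k+\phi_k(s,p),\qquad\phi_k=-\log\Gamma_k(z(s,p),p).$$

The function $\phi_k$ is smooth near $(0,p)$, and direct differentiation gives

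$$\phi_k(0,p)=\kappa_k(p_k),\qquad\partial_{s_m}\phi_k(0,p)=G_{km}(p_k,p_m). \tag{A.2}$$

Under the probability weights $e^{\nu_k-\alpha q}/M_k(q)$, the mean of $\alpha$ is $\kappa_k'(q)$ and its variance is $-\kappa_k''(q)$. In particular, $\kappa_k''<0$.

**Step 3: The case where $S^c$ is empty or $\alpha$ has infinite support.** Fix $r\in(0,\infty)^J$ such that the nonzero numbers $u_j=\omega_j/r_j$ are distinct, and set $s=\epsilon r$. Computing brackets in $(r,p)$ only multiplies each element of $\mathcal F$ by a nonzero constant. Up to an additive constant, $Q=Q^0+\epsilon Q^1+O(\epsilon^2)$, where

$$Q^0=\sum_j\omega_j[\log r_j+\kappa_j(p_j)],\qquad Q^1=\sum_j\sum_{k=1}^J\omega_jG_{jk}(p_j,p_k)r_k.$$

The expansion holds locally together with all derivatives in $(r,p)$.

Neither $P$ nor $Q^0$ depends on $(r_l,p_l)$. By induction, derivatives of an iterated bracket in these variables are $O(\epsilon)$, and the terms indexed by $l$ contribute $O(\epsilon^2)$ to each bracket. Hence each $F\in\mathcal F$ equals $F^S[Q^0+\epsilon Q^1]+O(\epsilon^2)$. Here $F^S[R]$ denotes the same iterated bracket of $P$ and $R$, computed in $(r_S,p_S)$ only.

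Divide the $r_l$ and $p_l$ components of each gradient by $\epsilon$, and let $\epsilon\to0$. Applied to a vector $(\dot r,\dot p)$, the limiting gradient gives

$$\frac{d}{d\tau}\Big|_{\tau=0}F^S\Big[Q^0+\tau\sum_j\omega_jg_j(p_j)\Big](r_S+\tau\dot r_S,\ p_S+\tau\dot p_S), \tag{A.3}$$

where

$$g_j(q)=\sum_l\left[\dot r_lG_{jl}(q,p_l)+r_l\dot p_l\,\partial_2G_{jl}(q,p_l)\right].$$

It suffices to show that (A.3) vanishes for all $F$ only if $(\dot r,\dot p)=0$. Then $2J$ of the limiting gradients are independent, and the corresponding minor is nonzero for all small $\epsilon>0$.

For any function $R=\sum_j\omega_j[\log r_j+b_j(p_j)]$ and any $n,m\ge1$, put

$$A_n=\sum_j\omega_ju_j^n,\qquad B_{n,m}=\sum_j\omega_ju_j^{n+2m-1}b_j^{(m)}(p_j).$$

Since $\partial_{r_j}A_n=-nu_j^{n+1}$,

$$\{R,P\}=A_1,\quad\{A_n,P\}=-nA_{n+1},\quad\{A_n,R\}=-nB_{n,1},\quad\{A_1,B_{n,m}\}=-B_{n,m+1}.$$

So all $A_n$ and $B_{n,m}$ are fixed nonzero multiples of iterated brackets. Apply this with $b_j=\kappa_j+\tau g_j$, and suppose that (A.3) always vanishes.

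The $A_n$ give $\sum_ju_j^{n+1}\dot r_j=0$ for all $n\geq1$. By the Vandermonde determinant, $\dot r_S=0$. The $B_{n,m}$ then give, in the same way,

$$\dot p_j\,\kappa_j^{(m+1)}(p_j)+g_j^{(m)}(p_j)=0\qquad\text{for all }j\in S,\ m\ge1.$$

By analyticity,

$$g_j+\dot p_j\kappa_j'\ \text{ is constant on }I. \tag{A.4}$$

If $S^c$ is empty, then $g_j=0$, and $\kappa_j''<0$ forces $\dot p=0$. In this case the rank condition holds at $(\epsilon r,p)$ for every $p$ and all sufficiently small $\epsilon$, whatever the support of $\alpha$.

Now let $\alpha$ have infinite support, and fix one $j\in S$. Each $G_{jl}$ has infinite rank. Indeed, suppose $\sum_ic_iM_l(q_i)G_{jl}(\cdot,q_i)=0$ for distinct $q_i$. Uniqueness of Laplace transforms gives $\sum_ic_ie^{-\alpha q_i}=0$ on the support of $\alpha$. A nonzero exponential sum has finitely many real zeros, so every $c_i$ is zero.

Apply Lemma 1 with $E=\operatorname{span}(1,\kappa_j')$. For almost every $p_{S^c}$, (A.4) forces $\dot r_l=\dot p_l=0$ for all $l$. Then all the functions $g_j$ vanish, and (A.4) gives $\dot p_S=0$. Step 1 completes these cases.

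**Step 4: The case where $S^c$ is nonempty and $\alpha$ has finite support.** Let the support be $a_1<\dots<a_m$, with $m\ge2$. Here we keep $s_S$ fixed and let only $s_{S^c}$ tend to zero. On the face $s_{S^c}=0$, the function $Q$ equals $Q^S(s_S,p_S)$, its counterpart in the model containing only the goods in $S$.

*Choice of a point.* We have

$$M_l(q')\,\partial_1G_{jl}(q,q')=\frac{\mathbb E\left[(\kappa_j'(q)-\alpha)\,e^{\nu_j+\nu_l-\alpha(q+q')}\right]}{M_j(q)}.$$

Since $a_1<\kappa_j'(q)<a_m$, the right side is an exponential sum in $q'$ with coefficients of both signs. It cannot be a multiple of $M_l(q')$, whose coefficients are positive. Hence $\partial_1\partial_2G_{jl}\not\equiv0$.

It follows that each function $\sum_j\omega_j\partial_2G_{jl}(p_j,p_l)$ is a nonzero analytic function of $p$. Choose $p^*$ at which none of them vanishes. By (A.2), and by Step 3 applied to the smaller model, we can choose a small $s_S>0$ such that:

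- (i) the model with only the goods in $S$ satisfies the rank condition at $(s_S,p_S^*)$;
- (ii) $\partial_{p_l}\partial_{s_l}Q\neq0$ at $(s_S,0,p^*)$ for every $l$.

For $t$ in a small interval around zero, let $z_j(t)$ be the values of $z_j$ that generate shares $s_S+t\omega_S$ at prices $p_S^*$ in the smaller model. Define

$$H_l(t,q)=\mathbb E\left[\frac{e^{\nu_l-\alpha q}}{1+\sum_jz_j(t)w_j}\right]=\sum_{i=1}^m\theta_{li}(t)e^{-a_iq},\qquad K_l=-\partial_t\log H_l.$$

The coefficients $\theta_{li}$ are positive and analytic.

Write $\partial_\omega=\sum_j\omega_j\partial_{s_j}$. Symmetry gives $\partial_{s_l}Q=\partial_\omega D_l=\partial_\omega\phi_l$ at positive shares. By continuity,

$$\partial_{s_l}Q\,(s_S+t\omega_S,\,0,\,p_S^*,\,p_{S^c})=K_l(t,p_l). \tag{A.5}$$

By (ii), $K_l(0,\cdot)$ is not constant.

*Each $K_l$ has infinite rank.* Suppose not. Then $K_l(t,q)=\sum_ic_i(t)K_l(t_i,q)$ for finitely many $t_i$, where the $K_l(t_i,\cdot)$ form a basis and the $c_i$ are continuous. Integrating in $t$ gives

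$$\frac{H_l(t,q)}{H_l(0,q)}=e^{\Psi_t(q)},$$

where $\Psi_t$ is a linear combination of the $K_l(t_i,\cdot)$.

Both $\Psi_t$ and the left side are meromorphic in $q\in\mathbb C$, and the identity extends away from their poles. A pole of $\Psi_t$ would give the left side an essential singularity. So $\Psi_t$ is entire. The entire functions $H_l(t,\cdot)$ and $H_l(0,\cdot)$ then have the same zeros, and both have order at most one. By Hadamard's factorization theorem, $\Psi_t$ is affine.

The coefficients $\theta_{li}$ are positive, so the ratio is bounded above and away from zero on the real line. Hence $\Psi_t$ is constant in $q$. Differentiating at $t=0$ makes $K_l(0,\cdot)$ constant, a contradiction.

*Full rank.* Let $E$ be spanned by the components of $t\mapsto\nabla Q^S(s_S+t\omega_S,p_S^*)$. By Lemma 1, choose $p_{S^c}$ near $p^*_{S^c}$ so that the functions $K_l(\cdot,p_l)$ and $\partial_qK_l(\cdot,p_l)$ are independent modulo $E$.

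On the face $s_{S^c}=0$, each $F\in\mathcal F$ equals the corresponding bracket $F^S$ of the smaller model. This follows by induction: if two functions do not depend on $p_{S^c}$ on the face, the terms indexed by $l$ in their bracket vanish there.

Set every $s_l=\epsilon$, divide the $p_l$ components of $\nabla F$ by $\epsilon$, and let $\epsilon\to0$. The limit, evaluated on the face, is

$$\Big(\nabla F^S,\ \ (\partial_{s_l}F)_l,\ \ \big(\textstyle\sum_{k\notin S}\partial_{s_k}\partial_{p_l}F\big)_l\Big).$$

Suppose a vector $(c,(d_l),(d_l'))$ is orthogonal to all these limits. The functions $\partial_\omega^nQ$, $n\ge0$, belong to $\mathcal F$ because $\partial_\omega F=\{F,P\}$. By (A.5), orthogonality for these functions says that

$$t\mapsto c^\top\nabla Q^S(s_S+t\omega_S,p_S^*)+\sum_l\left[d_lK_l(t,p_l)+d_l'\,\partial_qK_l(t,p_l)\right]$$

vanishes at zero together with all its derivatives. This function is analytic, so it vanishes identically. Independence modulo $E$ gives $d_l=d_l'=0$.

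Then $c$ is orthogonal to every $\nabla F^S$, and (i) gives $c=0$. Some minor is therefore nonzero for small $\epsilon$. Since $\alpha$ is bounded, Step 1 completes the proof. $\square$

### A.4 Proof of Theorem 2(c) (mixtures)

For fixed $p$, write $\sigma^i=\nabla W^i$ with $W^i$ strictly convex. For $s\in\Delta$, the function $W^i(\delta)-s^\top\delta$ has a unique minimizer and is therefore coercive. A convex combination of the two is also coercive, so the mixture maps onto $\Delta$. Its Jacobian in $\delta$ is positive definite, so it is injective. Smoothness and symmetry are preserved, and the mixture is regular.

Fix a minor and evaluate it at the shares generated by $(\delta,p)$. After multiplication by a power of $\det\partial_\delta\sigma$, it is a polynomial in $\lambda$. Its degree is at most some $d$ that does not depend on $(\delta,p)$.

Let $Z_\lambda$ be the set of $(\delta,p)$ where this minor vanishes at $\lambda$ but not at $1$. Each point lies in at most $d$ of these sets, so only countably many of them have positive measure. There are countably many minors, and by part (b) almost every point has one that is nonzero at $\lambda=1$. Excluding the countably many exceptional values of $\lambda$ proves the claim. $\square$

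### A.5 Proof of Theorem 3 (identification without instruments)

Part (c), and hence necessity in (a), follow from Theorem 1.

If $\omega\perp N(\mu)$, Theorem 1 makes $\omega^\top h$ constant for every admissible candidate. If the rank condition holds almost everywhere for $\omega$, Theorem 2(a) gives $\nabla h=0$ almost everywhere. Continuity and connectedness make $h$ constant. This proves the final assertion. For non-smooth shocks a nonzero $\omega\perp N(\mu)$ exists, so Theorem 2(b) gives sufficiency in (a).

In (b), sufficiency follows from Theorem 1. For necessity, let $0\ne v\in N(\mu)$. With $\alpha$ constant, $D(s,p)=\Omega(s)+\alpha p/\gamma$ for a diffeomorphism $\Omega:\Delta\to\mathbb R^J$. Put

$$\tilde\Omega(s)=\Omega(s)+vv^\top s.$$

Its Jacobian is symmetric and positive definite on the convex set $\Delta$, so it is injective and open. It is a bounded perturbation of $\Omega$, so it is proper and hence onto. Thus $\tilde\sigma(\delta,p)=\tilde\Omega^{-1}(\delta-\alpha p/\gamma)$ is regular. It is admissible by Theorem 1, and $h=vv^\top s$ is not constant. $\square$

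### A.6 Proof of Theorem 4 (exact ties)

Conditional on $\xi$, the vector $y$ has a density. Fix $j\ne k$ and put $e=h_j-h_k$. The event $\tilde\xi_j=\tilde\xi_k$ is the event $e(y)=\xi_k-\xi_j$.

For any constant $c$, all positive-order derivatives of $e$ vanish at almost every point of $\{e=c\}$. To see this, take a point of the level set where some derivative is nonzero, and choose such a derivative of lowest order. A derivative of $e-c$ of one order less then vanishes at the point and has nonzero gradient. All such points lie in countably many smooth hypersurfaces, which form a null set.

Apply this conditional on $\xi$, with $c=\xi_k-\xi_j$. Theorem 2(a) and (b) give $\nabla h(y)=0$ almost surely on the tie event. There are finitely many pairs, which proves the first claim. If ties occur throughout $O$, then $\nabla h$ vanishes on a dense subset of $O$, so $h$ is constant there. $\square$

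### A.7 Proof of Corollary 1 (consistency)

Let $L_{T,b}$ be the criterion (6) with bandwidth $b$, and let $L_b$ be its expectation with exact shares. Put $e=h_1-h_2$. As $b\downarrow0$,

$$L_b(\tilde D)\downarrow L_0(\tilde D)=\mathbb E\left[\chi(y)\,1\{e(y)=\xi_2-\xi_1\}\right].$$

Only countably many level sets of $e$ have positive measure, and $\xi_1-\xi_2$ has no nonzero atom. Conditioning on $\xi$ therefore gives

$$L_0(\tilde D)=\mathbb E\left[\chi(y)\,1\{\xi_1=\xi_2,\ e(y)=0\}\right].$$

This is strictly less than $L_0(D)$ unless $e=0$ on $O$. In that case $\nabla h=0$ on $O$ by Theorem 2.

Fix $\epsilon>0$, and let $\mathcal C$ be the compact set of $\tilde D\in\mathcal D$ with $\sup_O|\nabla h|\ge\epsilon$. Each $L_b$ is continuous in $\tilde D$. Monotonicity and compactness give a $b>0$ with $\sup_{\mathcal C}L_b<L_0(D)$.

For this fixed $b$, the summands are bounded, equicontinuous in $y$, and form a totally bounded class in the supremum norm. Also $\mathbb E|\hat s_t-s_t|^2\le1/n_T$. So $L_{T,b}\to L_b$ uniformly on $\mathcal D$ in probability. Moreover, $L_{T,b_T}\le L_{T,b}$ for large $T$.

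Finally, $D$ is Lipschitz near $\overline O$, and $|\hat s_t-s_t|/b_T\to0$ in mean square, uniformly in $t$. Retaining only the tied markets gives $L_{T,b_T}(D)\ge L_0(D)-o_p(1)$. Hence $\Pr(\hat D\in\mathcal C)\to0$. $\square$

## B Verification of the Examples

**Random utility systems are regular.** In (2), a consumer's maximal utility $U(\delta,p)$ is a convex Lipschitz function of $\delta-\alpha p$. The indicator of choosing $j$ equals $\partial_{\delta_j}U$ almost everywhere. Its distributional derivatives in $\delta_k$ and $p_k$ are $\partial_{\delta_k}\partial_{\delta_j}U$ and $-\alpha\,\partial_{\delta_k}\partial_{\delta_j}U$. Both are symmetric in $(j,k)$. The indicators are bounded, so these symmetries survive averaging over consumers.

The map $\sigma(\cdot,p)$ is the gradient of the convex function $W(\delta)=\mathbb E[U(\delta,p)-U(0,p)]$. A nonsingular Jacobian is thus positive definite, so $\sigma(\cdot,p)$ is injective with open image in $\Delta$. For $s\in\Delta$ and $\delta\ne0$,

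$$\lim_{t\to\infty}W(t\delta)/t=\max(0,\delta_1,\dots,\delta_J)>s^\top\delta.$$

Hence $W(\delta)-s^\top\delta$ has a minimizer, which proves surjectivity.

**Shrinkage laws are non-smooth.** Let $J\ge2$ and $\xi_j=\bar\xi+\lambda_jZ_j$, where all variables on the right are independent and the $Z_j$ are standard normal. After a translation, take $\bar\xi$ normal with mean zero and variance $V$. Suppose the scales $\lambda_j\ge0$ satisfy $\Pr(\lambda_j\le u)\ge cu^a$ for small $u$ and some $c,a>0$. The horseshoe has $a=1$ and the Laplace law has $a=2$.

The characteristic function of $\xi$ is

$$\hat\mu(t)=e^{-V(\sum_jt_j)^2/2}\prod_j\mathbb E\,e^{-\lambda_j^2t_j^2/2}>0.$$

For large $|t|$, it is at least a constant times $|t|^{-aJ}$ on the slab $|\sum_jt_j|\le1$. The slab has infinite volume, so $\int|t|^{2m}\hat\mu(t)\,dt=\infty$ when $2m\ge aJ$.

Let $\varphi_\epsilon$ be the centered normal density with covariance $\epsilon$ times the identity, and let $\nabla^2$ denote the Laplacian. Fourier inversion gives

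$$(-\nabla^2)^m(\mu*\varphi_\epsilon)(0)=(2\pi)^{-J}\int|t|^{2m}e^{-\epsilon|t|^2/2}\hat\mu(t)\,dt\ \longrightarrow\ \infty\quad\text{as }\epsilon\downarrow0.$$

If $\mu$ had a smooth density near zero, the left side would remain bounded. Hence the shocks are non-smooth.
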